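\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{note}{Note}
\newcommand{\Mt}{\widetilde{M}}
\newcommand{\dsp}{d_{\mathrm{sp}}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\title{On the Closest Invariant Subspace of an Arbitrarily Perturbed Normal Matrix with Application to Connecting Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $M$ be a normal matrix whose eigenvalues lie in two disjoint compact sets, and let $\Mt$ be any matrix of the same size. We compare the invariant subspace of $M$ belonging to one of the sets with the closest invariant subspace of $\Mt$ of equal dimension. Their Frobenius $\sin\Theta$ distance admits a bound $C\|\Mt-M\|_F$, with $C$ depending only on the two sets, if and only if neither set encloses a point of the other. We determine the best $C$ up to a logarithmic factor. For two parallel segments at unit distance it grows exponentially with their length. An application is given to the null-space of a normal graph Laplacian under the addition of directed edges.
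\end{abstract}

\tableofcontents

\section{Introduction}

Bounds on the perturbation of an invariant subspace that use only the unperturbed spectrum generally rest on one of two assumptions:
(1) the perturbed matrix keeps the structure of the unperturbed one, as in the variant of the Davis--Kahan theorem~\cite{DK} due to Yu, Wang and Samworth~\cite{YWS}, which allows a perturbation of any size but needs both matrices to be symmetric; or,
(2) the perturbation is small compared with the spectral separation, as in the theorems of Stewart~\cite{Ste} and of Karow and Kressner~\cite{KK}.

Bhattacharya~\cite[Section 3.3]{Bha} considers the distance to the \emph{closest} invariant subspace of the perturbed matrix, for a spectrum split into two clusters of arbitrary shape in $\C$. His bound makes both assumptions: the two matrices are normal, and the norm of the perturbation is less than half the separation of the clusters. However, a closest invariant subspace exists for every perturbed matrix. In this paper we ask whether it stays close when both assumptions are dropped. The answer depends on the topology of the clusters, and the size of the bound is governed by a quantity from potential theory that takes the place of the spectral gap.

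\begin{definition}[Notations]\label{def:not}
Let $K_0,K_1\subset\C$ be disjoint non-empty compact sets. Write $K=K_0\cup K_1$, let $D$ be the diameter of $K$, and let $\sep(K_0,K_1)$ be the distance between the two sets. A compact set \emph{encloses} a point if the point lies in a bounded component of its complement.

The matrix $M\in\C^{n\times n}$ is normal, with eigenvalues $\lambda_j\in K$ and orthonormal eigenvectors $\mathbf{u}_j$. We put $J=\{j\mid\lambda_j\in K_0\}$ and assume that $q=|J|$ satisfies $0<q<n$. The orthogonal projection onto $\spn(\mathbf{u}_J)=\spn\{\mathbf{u}_j\mid j\in J\}$ is $P$. The matrix $\Mt\in\C^{n\times n}$ is \emph{arbitrary}, and $E=\Mt-M$. Eigenvalues are counted with algebraic multiplicity, and $\dagger$ is the conjugate transpose.

For $q$-dimensional subspaces we use the metric of~\cite{Bha}, $\dsp=\|\sin\Theta\|_F/\sqrt q\in[0,1]$, and we set
\[
\dmin(M,\Mt)=\min\big\{\dsp(\spn(\mathbf{u}_J),Y)\ \big|\ \Mt Y\subseteq Y,\ \dim Y=q\big\}.
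\]
Finally, $C(K_0,K_1)$ is the least constant such that
\begin{equation}\label{eq:C}
\dmin(M,\Mt)\ \le\ C(K_0,K_1)\,\frac{\|\Mt-M\|_F}{\sqrt q}
\end{equation}
for all $n$, $M$ and $\Mt$ as above. It is $\infty$ if there is no such constant.
\end{definition}

\noindent The paper is arranged as follows:
\begin{enumerate}
\item In Section~\ref{sec:pass} we introduce the \emph{pass height} $\gamma$ between $K_0$ and $K_1$. If $\varphi$ is the largest subharmonic function below $\dist(\cdot,K)^2$, then $\gamma$ is the infimum, over paths from $K_0$ to $K_1$, of the maximum of $\varphi$ on the path.

\item The main results are in Section~\ref{sec:main}. \textbf{Propositions~\ref{prop:upper} and~\ref{prop:lower}} show that $C(K_0,K_1)=\infty$ if $\gamma=0$, and that otherwise
\begin{equation}\label{eq:main}
\frac{1}{4\gamma}\ \le\ C(K_0,K_1)^2\ \le\ \frac{40+2\log(D^2/\gamma)}{\gamma}.
\end{equation}
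We do not know whether the logarithm is needed. It follows that $C(K_0,K_1)$ is finite exactly when neither set encloses a point of the other (\textbf{Corollary~\ref{cor:dich}}). Even separation by a strip gives no bound in terms of the gap alone: for the two long sides of a $2a\times1$ rectangle, $C(K_0,K_1)^2$ lies between $\cosh\pi a$ and $O(ae^{\pi a})$ (Corollary~\ref{cor:seg}).

\item In Section~\ref{sec:small} we return to the condition $\|E\|_2<\frac12\sep(K_0,K_1)$ of~\cite{Bha}. \textbf{Proposition~\ref{prop:half}} shows that it restores a dimension-free bound for all cluster shapes without normality of $\Mt$, and that for a circle and its center the factor $\frac12$ cannot be increased.

\item Section~\ref{sec:graph} applies the upper bound to the null-space of a normal graph Laplacian when the components of the graph are joined by directed edges of arbitrary weight.
\end{enumerate}

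Several ingredients come from earlier work. Schur bases and perturbation determinants are established tools for bounding the \emph{eigenvalues} of non-normal perturbations. The closest to our use are Hansmann~\cite{Han} and Favorov and Golinskii~\cite{FG}; the latter apply subharmonic functions to spectra with connected complement. Lemma~\ref{lem:det} adapts Carleman's determinant inequality~\cite{Sim} so that it detects the position of a subspace. The lower bound combines Poletsky's theorem on analytic discs~\cite{Pol} with the familiar closeness of Toeplitz and circulant matrices~\cite{TE}.

\section{Preliminaries}

\subsection{The Subspace Distance and Invariant Subspaces}

If $Q$ is the orthogonal projection onto a $q$-dimensional subspace $Y$, then~\cite[Lemma 1]{Bha}
\begin{equation}\label{eq:dsp}
q\,\dsp(\spn(\mathbf{u}_J),Y)^2=\tr\big((I-P)Q\big)=\tr\big(P(I-Q)\big).
\end{equation}
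We need two standard facts about invariant subspaces. First, by the Schur decomposition, any $k$ eigenvalues of a matrix are the eigenvalues of its restriction to some $k$-dimensional invariant subspace. Second, if $A$ is similar to a single Jordan block with eigenvalue $z$, then $\ker(A-z)^k$ is its only invariant subspace of dimension $k$.

\subsection{The Pass Height Between Two Sets}\label{sec:pass}

\begin{definition}[Pass Height]
For $z\in\C$ let
\begin{equation}\label{eq:phi}
\varphi(z)=\inf\Big\{\frac1{2\pi}\int_0^{2\pi}\dist\big(h(e^{it}),K\big)^2\,dt\ \Big|\ h\text{ a polynomial},\ h(0)=z\Big\}.
\end{equation}
The \emph{pass height} is $\gamma=\inf_\Gamma\max_{z\in\Gamma}\varphi(z)$, where $\Gamma$ ranges over the paths in $\C$ from a point of $K_0$ to a point of $K_1$.
\end{definition}

Poletsky's theorem~\cite{Pol} (see also~\cite{BS}) states that, for a continuous $f:\C\to[0,\infty)$, the infimum of $\frac1{2\pi}\int_0^{2\pi} f(h(e^{it}))\,dt$ over all $h$ holomorphic near the closed unit disc with $h(0)=z$ is the largest subharmonic minorant of $f$. Taylor polynomials give the same infimum. Thus \emph{$\varphi$ is the largest subharmonic function below $\dist(\cdot,K)^2$}.

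Adding a constant to $h$ shows that $\sqrt\varphi$ is $1$-Lipschitz, so $\varphi$ is continuous. A straight path gives $0\le\gamma\le D^2/4$. For the other facts about subharmonic functions used below, see~\cite{Ran}.

\begin{lemma}\label{lem:zero}
$\gamma=0$ if and only if one of $K_0,K_1$ encloses a point of the other.
\end{lemma}

\begin{proof}
Suppose that $\lambda\in K_1$ lies in a bounded component $W$ of $\C\setminus K_0$. Since $\varphi=0$ on $\partial W\subseteq K_0$, the maximum principle gives $\varphi=0$ on $\overline W$. The segment from $\lambda$ to a nearest point of $K_0$ lies in $\overline W$, so $\gamma=0$. The other case is symmetric.

Now suppose that neither set encloses a point of the other. Let $\widehat K_i$ be the union of $K_i$ and the points it encloses. A boundary point of the compact set $\widehat K_0\cap\widehat K_1$ would lie in $K_0\cap\widehat K_1$ or in $\widehat K_0\cap K_1$, and both of these are empty. So $\widehat K_0$ and $\widehat K_1$ are disjoint. Each has connected complement, and hence so does their union. By Runge's theorem there is a polynomial $p$ with $|p|\le\frac18$ on $K_0$ and $|1-p|\le\frac18$ on $K_1$.

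The function $g=\max(0,\log|5p(1-p)|)$ is subharmonic and has logarithmic growth. It vanishes near $K$, because $5\cdot\frac9{64}<1$. Hence $cg\le\dist(\cdot,K)^2$ for some $c>0$, and therefore $cg\le\varphi$. Every path from $K_0$ to $K_1$ contains a point where $\re p=\frac12$, and there $|p(1-p)|\ge\frac14$. Thus $\gamma\ge c\log\frac54>0$.
\end{proof}

The next lemma turns a positive pass height into potentials that distinguish the two clusters.

\begin{lemma}\label{lem:pot}
Suppose $\gamma>0$ and put $\Lambda=40+2\log(D^2/\gamma)$. There are disjoint open sets $V_0\supseteq K_0$ and $V_1\supseteq K_1$, and continuous functions
\[
v_i(z)=c_i+\int\log|z-w|\,d\nu_i(w),\qquad i=0,1,
\]
with $c_i\in\mathbb{R}$ and $\nu_i$ a finite positive measure of compact support, such that
\begin{enumerate}
\item $v_i\ge0$ outside $V_i$;
\item $v_i=-\gamma/2$ near $K_i$, and $v_i=0$ near $K_{1-i}$;
\item $\int|\lambda-w|^{-2}\,d\nu_i(w)\le\Lambda$ for every $\lambda\in K$.
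\end{enumerate}
\end{lemma}

\begin{proof}
Translate so that $0\in K$. Then $K\subseteq\{|z|\le D\}$ and $\varphi(z)\le|z|^2$.

\emph{Reduction to logarithmic growth.} The function $\ell(z)=36D^2\log(|z|/(2D))$ is non-positive for $|z|\le2D$ and exceeds $36D^2\ge\varphi$ on $|z|=6D$. Let $\psi=\max(\varphi,\ell)$ for $|z|\le6D$ and $\psi=\ell$ elsewhere. Then $\psi$ is continuous and subharmonic, $\psi=\varphi$ for $|z|\le2D$, and $\{\psi<\gamma\}$ is a bounded subset of $\{\varphi<\gamma\}$.

\emph{Construction.} Let $V_i$ be the union of the components of the open set $\{\psi<\gamma\}$ that meet $K_i$. A component meeting both $K_0$ and $K_1$ would contain a path between them on which $\max\varphi<\gamma$. So $V_0\cap V_1=\emptyset$. Define
\[
v_i=\begin{cases}\max(\psi,\gamma/2)-\gamma&\text{on }V_i,\\ \max(\psi,\gamma)-\gamma&\text{outside }V_i.\end{cases}
\]
Property 1 is immediate. Since $\psi=\gamma$ on $\partial V_i$, the function $v_i$ is continuous. It is subharmonic away from $\partial V_i$. It also satisfies the sub-mean inequality at points of $\partial V_i$, because $v_i\ge\psi-\gamma$ everywhere, with equality at those points. So $v_i$ is subharmonic on $\C$.

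For large $|z|$ we have $v_i=\ell-\gamma$. Hence the Riesz measure $\nu_i=\frac1{2\pi}\Delta v_i$ has compact support and mass $36D^2$. The difference between $v_i$ and the logarithmic potential of $\nu_i$ is harmonic and bounded on $\C$, so it is a constant $c_i$.

Let $\delta=\sqrt{\gamma/2}<D$. On the open disc of radius $\delta$ about a point of $K_j$ we have $\psi=\varphi<\gamma/2$, so this disc lies in $V_j$. This proves property 2.

\emph{Property 3.} Fix $\lambda\in K$. Let $m(t)=\nu_i(\{|w-\lambda|<t\})$ and $N(r)=\int_0^r m(t)\,dt/t$. Both vanish up to $\delta$. By Jensen's formula, $N(r)$ is the mean of $v_i-v_i(\lambda)$ over the circle $|w-\lambda|=r$. For $\delta\le r\le D$ we have $\psi=\varphi\le r^2$ on this circle, and therefore
\[
N(r)\le\max(r^2,\gamma)-\gamma+\gamma/2\le r^2 .
\]
Using $m\le36D^2$ for $t\ge D$, and integrating by parts on $[\delta,D]$, we get
\begin{align*}
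\int\frac{d\nu_i(w)}{|\lambda-w|^2}=2\int_\delta^\infty\frac{m(t)}{t^3}\,dt
&\le36+\frac{2N(D)}{D^2}+4\int_\delta^D\frac{N(t)}{t^3}\,dt\\
&\le38+2\log\frac{2D^2}{\gamma}\ \le\ \Lambda.\qedhere
\end{align*}
\end{proof}

\section{Results on Perturbation Bounds}

\subsection{A Determinant Inequality for Subspaces}

In this subsection $X\in\C^{n\times k}$ has orthonormal columns, $T\in\C^{k\times k}$ is arbitrary with eigenvalues $\mu_1,\dots,\mu_k$, and $R=XT-MX$. Functions of the normal matrix $M$ are defined through its eigenvalues.

\begin{lemma}\label{lem:det}
If $w$ is not an eigenvalue of $M$ and $G=(M-w)^{-1}$, then
\[
\log|\det(T-w)|\ \le\ \tr\big(X^\dagger\log|M-w|\,X\big)+\re\tr(X^\dagger GR)+\tfrac12\|GR\|_F^2 .
\]
\end{lemma}

\begin{proof}
We may assume $\det(T-w)\ne0$. Put $Z=X+GR$. Then $Z=GX(T-w)$, so
\begin{equation}\label{eq:gram}
\log\det(Z^\dagger Z)=2\log|\det(T-w)|+\log\det(X^\dagger G^\dagger GX).
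\end{equation}
The inequality $\log t\le t-1$, applied to the eigenvalues of $Z^\dagger Z$, gives
\[
\log\det(Z^\dagger Z)\le\tr(Z^\dagger Z)-k=2\re\tr(X^\dagger GR)+\|GR\|_F^2 .
\]
Let $\mathbf{y}_1,\dots,\mathbf{y}_k$ be an orthonormal eigenbasis of $X^\dagger G^\dagger GX$. For each $l$ the weights $p_{jl}=|\mathbf{u}_j^\dagger X\mathbf{y}_l|^2$ sum to $1$ over $j$. By concavity of the logarithm,
\begin{align*}
\log\det(X^\dagger G^\dagger GX)=\sum_l\log\sum_j\frac{p_{jl}}{|\lambda_j-w|^2}
&\ge-2\sum_{j,l}p_{jl}\log|\lambda_j-w|\\
&=-2\tr\big(X^\dagger\log|M-w|\,X\big).
\end{align*}
Substituting both estimates in \eqref{eq:gram} proves the lemma.
\end{proof}

\begin{cor}\label{cor:int}
If $\gamma>0$, the functions of Lemma~\ref{lem:pot} satisfy
\[
\sum_{l=1}^k v_i(\mu_l)\ \le\ \tr\big(X^\dagger v_i(M)X\big)+\frac\Lambda2\|R\|_F^2,\qquad i=0,1 .
\]
\end{cor}

\begin{proof}
Since $v_i$ is locally constant near $K$, the support of $\nu_i$ misses $K$, and
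\[
\int\frac{d\nu_i(w)}{\lambda_j-w}=2\,\frac{\partial v_i}{\partial z}(\lambda_j)=0\qquad\text{for every }j.
\]
Integrate Lemma~\ref{lem:det} against $\nu_i$ and add $kc_i$ to both sides. The term linear in $R$ vanishes, because $\int G\,d\nu_i=0$. The last term becomes $\frac12\sum_j\|\mathbf{u}_j^\dagger R\|_2^2\int|\lambda_j-w|^{-2}d\nu_i(w)$, which is at most $\frac\Lambda2\|R\|_F^2$.
\end{proof}

\subsection{Distance to the Closest Invariant Subspace}\label{sec:main}

\begin{prop}\label{prop:upper}
If $\gamma>0$, then for every normal $M$ as in Definition~\ref{def:not} and every $\Mt$,
\[
\dmin(M,\Mt)\ \le\ \sqrt{\frac{40+2\log(D^2/\gamma)}{\gamma}}\ \frac{\|\Mt-M\|_F}{\sqrt q}.
\]
\end{prop}

\begin{proof}
Suppose first that at least $q$ eigenvalues of $\Mt$ lie outside $V_1$. Take an invariant subspace belonging to $q$ of them, with orthonormal basis $X$ and projection $Q=XX^\dagger$. Then $\Mt X=XT$, where $v_1\ge0$ at every eigenvalue of $T$. Also $R=EX$ and $v_1(M)=-\frac\gamma2(I-P)$. Corollary~\ref{cor:int} gives
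\[
0\ \le\ -\frac\gamma2\tr\big((I-P)Q\big)+\frac\Lambda2\|E\|_F^2 ,
\]
which is the claim, by \eqref{eq:dsp}.

Otherwise more than $n-q$ eigenvalues of $\Mt$ lie in $V_1$, and hence outside $V_0$. We pass to transposes, which preserves the eigenvalues. The matrix $M^{\mathsf T}$ is normal, and $v_0(M^{\mathsf T})=-\frac\gamma2P^{\mathsf T}$. Let $Q'$ project orthogonally onto an $(n-q)$-dimensional invariant subspace of $\Mt^{\mathsf T}$ whose eigenvalues lie outside $V_0$. The same argument, with $v_0$, gives $\gamma\tr(P^{\mathsf T}Q')\le\Lambda\|E\|_F^2$.

Now $Q=I-Q'^{\mathsf T}$ is an orthogonal projection of rank $q$. Transposing $(I-Q')\Mt^{\mathsf T}Q'=0$ gives $(I-Q)\Mt Q=0$, so the range of $Q$ is invariant under $\Mt$. Since $\tr(P(I-Q))=\tr(P^{\mathsf T}Q')$, the claim again follows from \eqref{eq:dsp}.
\end{proof}

For a given $M$ one may take $K_0$ and $K_1$ to be the two groups of eigenvalues themselves. Finite sets enclose nothing, so then $\gamma>0$, and the constant does not depend on the multiplicities.

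For the lower bound we make $\Mt$ a single Jordan block, which leaves no choice of invariant subspace. Fix $\beta>\gamma$. A \emph{model of size $m$ at $z$} is a pair $(B,T)$ of $m\times m$ matrices such that $B$ is circulant with spectrum in $K$, $T$ is upper triangular with all diagonal entries equal to $z$, and $\|T-B\|_F^2<\beta m$. The model has \emph{type $i$} if at least half of the eigenvalues of $B$ lie in $K_i$. Every model has at least one type.

\begin{lemma}\label{lem:model}
There are $m$ and $z$ for which a model of type $0$ and a model of type $1$, both of size $m$, exist at $z$.
\end{lemma}

\begin{proof}
Choose a path $\Gamma$ from $K_0$ to $K_1$ on which $\varphi<\beta$, and let $z\in\Gamma$. By \eqref{eq:phi} there is a polynomial $h(\zeta)=z+\sum_{k\ge1}h_k\zeta^k$ for which the mean of $\dist(h,K)^2$ over the unit circle is some $\beta'<\beta$.

Let $S$ be the $m\times m$ nilpotent upper shift, and let $\Pi$ be the cyclic shift obtained by putting a $1$ in its lower left corner. The circulant $h(\Pi)$ has eigenvalues $h(e^{2\pi ij/m})$. Replacing each of them by a nearest point of $K$ gives a circulant $B$, and $\frac1m\|h(\Pi)-B\|_F^2$ is a Riemann sum converging to $\beta'$. For $m>\deg h$, the quantity $\|h(\Pi)-h(S)\|_F^2=\sum_k k|h_k|^2$ does not depend on $m$. Hence
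\[
m^{-1/2}\|h(S)-B\|_F\to\sqrt{\beta'} .
\]
Adding $(z'-z)I$ to $h(S)$ changes the left side by at most $|z'-z|$. So $z$ has a neighborhood in which, for all sufficiently large $m$, every point has a model of size $m$. By compactness, one $m$ serves all points of $\Gamma$.

For this $m$, let $O_i$ be the set of points of $\Gamma$ that have a model of type $i$. These two sets cover $\Gamma$. They are relatively open, because the inequality defining a model is strict. The choice $B=T=zI$ shows that $O_i$ contains the endpoint of $\Gamma$ in $K_i$. Since $\Gamma$ is connected, $O_0\cap O_1\ne\emptyset$.
\end{proof}

\begin{prop}\label{prop:lower}
For every $\beta>\gamma$ there are a normal $M$ as in Definition~\ref{def:not} and a matrix $\Mt$ such that
\[
\dmin(M,\Mt)^2\ge\frac13\qquad\text{and}\qquad\frac{\|\Mt-M\|_F^2}{q}<4\beta\,\dmin(M,\Mt)^2 .
\]
Consequently $C(K_0,K_1)^2\ge1/(4\gamma)$, where $1/0=\infty$.
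\end{prop}

\begin{proof}
Let $(B_i,T_i)$ be the model of type $i$ from Lemma~\ref{lem:model}. Let $p_i\in[\frac12,1]$ be the fraction of the eigenvalues of $B_i$ that lie in $K_i$. Put $M=B_1\oplus B_0$. Then $n=2m$ and $q=m(1-p_1+p_0)\in[\frac m2,\frac{3m}2]$.

Obtain $\Mt$ from $T_1\oplus T_0$ by a change of the first superdiagonal that makes all its entries non-zero and is small enough to keep $\|E\|_F^2<2\beta m$. Then $\Mt$ is similar to a single Jordan block. Its only $q$-dimensional invariant subspace is spanned by the first $q$ coordinate vectors.

Spectral projections of a circulant are circulant, and so have constant diagonal. Thus the first $m$ diagonal entries of $I-P$ equal $p_1$, and the last $m$ diagonal entries of $P$ equal $p_0$. By \eqref{eq:dsp},
\[
q\,\dmin^2=\begin{cases}
q\,p_1\ \ge\ m(\frac32-p_1)p_1&\text{if }q\le m,\\[2pt]
(2m-q)\,p_0\ \ge\ m(\frac32-p_0)p_0&\text{if }q>m.
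\end{cases}
\]
Since $(\frac32-p)p\ge\frac12$ on $[\frac12,1]$, we obtain $q\,\dmin^2\ge m/2$. Both assertions follow.
\end{proof}

This proves \eqref{eq:main}. Together with Lemma~\ref{lem:zero}, the two propositions answer the question posed in the introduction.

\begin{cor}\label{cor:dich}
Exactly one of the following holds.
\begin{enumerate}
\item Neither of $K_0,K_1$ encloses a point of the other, and $C(K_0,K_1)<\infty$.
\item One of them encloses a point of the other, and there are pairs $M,\Mt$ with $\|\Mt-M\|_F/\sqrt q$ arbitrarily small and $\dmin(M,\Mt)\ge1/\sqrt3$.
\end{enumerate}
\end{cor}

A finite constant can still be very large, even for convex clusters.

\begin{cor}\label{cor:seg}
Let $a\ge1$, $K_0=[-a,a]-\frac i2$ and $K_1=[-a,a]+\frac i2$, so that $\sep(K_0,K_1)=1$. Then, with an absolute constant $c$,
\[
\cosh\pi a\ \le\ C(K_0,K_1)^2\ \le\ c\,a\,e^{\pi a}.
\]
\end{cor}

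\begin{proof}
By \eqref{eq:main} it suffices to prove that $\frac1{23}e^{-\pi(a+1)}\le\gamma\le1/(4\cosh\pi a)$. Write $z=x+iy$.

On the horizontal sides of the rectangle $|x|\le a$, $|y|\le\frac12$ we have $\varphi=0$. On its vertical sides $\varphi\le(\frac12-|y|)^2\le\frac14\cos\pi y$. By the maximum principle, $\varphi\le\cos(\pi y)\cosh(\pi x)/(4\cosh\pi a)$ in the rectangle. The path along $x=0$ gives the upper bound on $\gamma$.

For the lower bound, consider the half-strip $x\le a+1$, $|y|\le\frac12$. There put $\zeta=e^{\pi(z-a-1)}$, $\rho=|\zeta|\le1$ and $t=\cos\pi y\le\pi(\frac12-|y|)$. Then
\[
\re(\zeta+\zeta^2)=\rho t-\rho^2+2\rho^2t^2\le\tfrac94t^2\le23\big(\tfrac12-|y|\big)^2,
\]
and the left side is negative when $|y|=\frac12$. Let $g_0=\frac1{23}\max(0,\re(\zeta+\zeta^2))$ on the half-strip, and extend it by zero for $|y|>\frac12$. This function is subharmonic for $x<a+1$ and is at most $\min(\frac14,\dist(\cdot,K)^2)$.

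Let $g_1=\max(0,x-a)^2$. Define $g=\max(g_0,g_1)$ for $x<a+1$ and $g=g_1$ for $x>a+\frac12$. The two definitions agree on the overlap. So $g$ is a subharmonic minorant of $\dist(\cdot,K)^2$, and $\varphi\ge g\ge\frac1{23}e^{-\pi(a+1)}$ on $[0,\infty)$. By symmetry this bound on $\varphi$ holds on the whole real axis, which every path from $K_0$ to $K_1$ meets.
\end{proof}

\begin{note}
These effects are due entirely to the non-normality of $\Mt$. Suppose $\Mt$ has an orthonormal eigenbasis $\widetilde{\mathbf{u}}_k$, ordered so that $s_k=\|(I-P)\widetilde{\mathbf{u}}_k\|_2^2$ is non-decreasing. If $a_k$ and $b_k$ are the distances of the $k$-th eigenvalue from $K_0$ and $K_1$, then
\[
\|E\widetilde{\mathbf{u}}_k\|_2^2\ge(1-s_k)a_k^2+s_kb_k^2\ge s_k(1-s_k)(a_k+b_k)^2\ge s_k(1-s_k)\sep(K_0,K_1)^2 .
\]
Moreover $\sum_ks_k(1-s_k)\ge(1-s_q)\sum_{k\le q}s_k+s_q\sum_{k>q}(1-s_k)\ge q\,\dmin^2$, by \eqref{eq:dsp}. So for normal $\Mt$, \eqref{eq:C} holds with the constant $1/\sep(K_0,K_1)$, whatever the shapes of the clusters.
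\end{note}

\subsection{Perturbations Smaller than Half the Separation}\label{sec:small}

In the second case of Corollary~\ref{cor:dich} some further hypothesis is needed. The first part of the next proposition is a standard resolvent argument, in the spirit of~\cite{KK}. The second part shows that its threshold is exact.

\begin{prop}\label{prop:half}
Let $s=\sep(K_0,K_1)$.
\begin{enumerate}
\item For all $K_0,K_1$ and $M$ as in Definition~\ref{def:not}, and every $\Mt$ with $\|E\|_2<s/2$,
\[
\dmin(M,\Mt)\le\frac{\|E\|_F/\sqrt q}{s/2-\|E\|_2}.
\]
\item If $K_0$ is the unit circle and $K_1=\{0\}$, there is a sequence of pairs $M,\Mt$ with
\[
\limsup\|E\|_2\le s/2,\qquad\|E\|_F/\sqrt q\to0,\qquad\dmin(M,\Mt)\to1 .
\]
\end{enumerate}
\end{prop}

\begin{proof}
1. The eigenvalues of $M+tE$, $0\le t\le1$, move continuously and stay within $\|E\|_2$ of $K$. As in~\cite[Lemma 7]{Bha}, exactly $q$ eigenvalues of $\Mt$ therefore lie within $\|E\|_2$ of $K_0$. Let $X$ be an orthonormal basis of their invariant subspace, so that $\Mt X=XT$.

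The resolvent of $T$ is holomorphic near the closure of $W=\{z\mid\dist(z,K_1)<s/2\}$. For $z\in\partial W$ we have $\dist(z,K)\ge s/2$, and so
\[
\|(T-z)\mathbf{y}\|_2=\|(M-z+E)X\mathbf{y}\|_2\ge(s/2-\|E\|_2)\|\mathbf{y}\|_2 .
\]
By the maximum principle, $\|(T-z)^{-1}\|_2\le(s/2-\|E\|_2)^{-1}$ on $W$. For $j\notin J$ we have $\mathbf{u}_j^\dagger X=\mathbf{u}_j^\dagger EX(T-\lambda_j)^{-1}$. Summing the squared norms of these rows and using \eqref{eq:dsp} gives the bound.

2. Let $1\le r<q$. Write $\C^{2q}$ as a sum of $q$ copies of $\C^2$, each with standard basis $\mathbf{e},\mathbf{f}$. Let $M$ send copy $k$ to copy $k+1$ (mod $q$) by the matrix $\mathrm{diag}(1,0)$. Then $M$ is the direct sum of a cyclic shift and a zero matrix, and $\spn(\mathbf{u}_J)$ is spanned by the vectors $\mathbf{e}$. Let $\Mt$ send copy $k$ to copy $k+1$ by
\[
\tfrac12\,\mathrm{Rot}\big(\tfrac{\pi}{2r}\big)\ \ (1\le k\le r),\qquad\mathrm{diag}(1,1/q)\ \ (r<k<q),\qquad\mathrm{diag}(1,0)\ \ (k=q),
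\]
where $\mathrm{Rot}(\theta)$ is the rotation by $\theta$. Since $\|\frac12I-\mathrm{diag}(1,0)\|_2=\frac12$, we have $\|E\|_2\le\frac12+\frac\pi{4r}$. Also $\|E\|_F^2\le r(\frac32-\cos\frac\pi{2r})+\frac1q\le2r$.

Let $\mathbf{y}$ be the vector $\mathbf{f}$ in copy $1$. Then $\Mt^j\mathbf{y}$ is a non-zero multiple of a vector $\mathbf{e}$ for $r\le j\le q$, a non-zero multiple of a vector $\mathbf{f}$ for $q+r\le j<2q$, and zero for $j=2q$. Hence $\Mt$ is similar to a single Jordan block. Its only $q$-dimensional invariant subspace is spanned by the vectors $\Mt^j\mathbf{y}$ with $q\le j<2q$. These lie in different copies, and $q-r$ of them are orthogonal to $\spn(\mathbf{u}_J)$. So $\dmin^2\ge1-r/q$. Now take $q=r^2$ and let $r\to\infty$.
\end{proof}

\section{Application to the Null-space of a Directed Graph Laplacian}\label{sec:graph}

For a directed graph without loops and with edge weights $A_{kl}\ge0$, the Laplacian $L$ has entries $L_{kk}=\sum_lA_{kl}$ and $L_{kl}=-A_{kl}$ for $l\ne k$. Let $\mathcal G$ be a disjoint union of $q<n$ strongly connected graphs, and assume that its Laplacian $L$ is normal. This holds, for instance, when each component is undirected or is a Cayley digraph of an abelian group. The null-space of $L$ is spanned by the indicator vectors of the $q$ components.

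Let $\widetilde{\mathcal G}$, with Laplacian $\widetilde L$, be obtained by adding directed edges of arbitrary positive weights between different components. Adapting the terminology of~\cite{Bha}, the \emph{external degree} $\mathcal{ED}(k)$ is the total weight of the new edges leaving vertex $k$. In general $\widetilde L$ is not normal and need not be diagonalizable.

\subsection{The Pass Height of a Laplacian Spectrum}

\begin{lemma}\label{lem:half}
There is an absolute constant $c_0>0$ such that $\gamma\ge c_0s^2$ whenever $s>0$, $K_0=\{0\}$ and $K_1\subseteq\{z\mid\re z\ge0,\ |z|\ge s\}$.
\end{lemma}

\begin{proof}
By scaling we may take $s=1$. Put $H=\{0\}\cup\{\re z\ge0,\ |z|\ge1\}$. Let $\ell$ be the logarithmic potential of the uniform probability measure on the disc $|z+\frac18|<\frac18$. Outside this disc $\ell(z)=\log|z+\frac18|$. Inside it, $\ell\le\log\frac18$ and $\Delta\ell=128$.

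The function $f(z)=\log|z|-2\ell(z)-\frac12$ tends to $-\infty$ at $0$ and at $\infty$, and it is negative on $H$. So $\max(f,0)$ is bounded and has compact support disjoint from $H$. Choose $0<c\le\frac1{256}$ with $c\max(f,0)\le\frac12\dist(\cdot,H)^2$.

The convex function $g=\frac12\min(\re z,0)^2$ is also at most $\frac12\dist(\cdot,H)^2$, and $\Delta g=1$ on the disc. Thus $\max(g,g+cf)$ is a subharmonic minorant of $\dist(\cdot,K)^2$. On the circle $|z|=\frac18$, which separates $K_0$ from $K_1$, we have $\ell\le\log\frac14$ and hence $f\ge\log2-\frac12>0$. We may therefore take $c_0=c(\log2-\frac12)$.
\end{proof}

\subsection{A Bound with No Restriction on the New Edges}

\begin{prop}\label{prop:graph}
Assume that $L$ is normal. Let $s$ be the smallest modulus of a non-zero eigenvalue of $L$, and let $\kappa=\max_kL_{kk}$. Then $\widetilde L$ has a $q$-dimensional invariant subspace $Y\subseteq\C^n$ such that, with an absolute constant $c$,
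\[
\dsp(\ker L,Y)\ \le\ \frac{c\sqrt{\log(4\kappa/s)}}{s}\ \sqrt{\frac1q\sum_{k=1}^n\mathcal{ED}(k)^2}.
\]
\end{prop}

\begin{proof}
Take $K_0=\{0\}$, and let $K_1$ be the set of non-zero eigenvalues of $L$. By Gershgorin's theorem $K\subseteq\{|z-\kappa|\le\kappa\}$. Hence $s\le D\le2\kappa$, and Lemma~\ref{lem:half} gives $\gamma\ge c_0s^2$. Row $k$ of $\widetilde L-L$ has diagonal entry $\mathcal{ED}(k)$, and its other entries are non-positive with sum $-\mathcal{ED}(k)$. So $\|\widetilde L-L\|_F^2\le2\sum_k\mathcal{ED}(k)^2$. The result follows from Proposition~\ref{prop:upper}.
\end{proof}

\subsection{Example}

Let $\mathcal G$ consist of $q$ directed cycles of length $m\ge3$ with unit weights. The eigenvalues of $L$ are $1-e^{2\pi ij/m}$, so $\kappa=1$ and $s=2\sin(\pi/m)$. Add $r\ge1$ edges of unit weight between the cycles, with distinct initial vertices. A single such edge already gives $\|\widetilde L-L\|_2\ge\sqrt2>s/2$, so the half-separation condition fails. Proposition~\ref{prop:graph} nevertheless gives an invariant subspace of $\widetilde L$ at distance $O\big(m\sqrt{(r/q)\log m}\big)$ from $\ker L$. For fixed $m$ this tends to zero whenever $r/q\to0$.

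\end{document}
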